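# Convergence of Undiscounted Temporal Difference Learning for Control with State-Dependent Learning Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*— Model-Based Temporal Difference Learning for Control is known to find the optimal values of a discounted problem when each state has its own learning rates. We extend this to undiscounted problems with finite optimal values, including those with zero-reward cycles. The algorithm is unchanged, and the rates of different states need not be related in any way. Square summability then no longer suffices. For decreasing rates that forget the initial values, a condition $\sum_t\alpha_t^2\ell(1/\alpha_t)<\infty$ guarantees convergence if and only if $\sum_j1/\ell(2^j)<\infty$. With rate $n^{-\rho}$ at the $n$-th visit to a state, $1/2<\rho\le1$, vanishing $\epsilon_t$-greedy exploration succeeds on all such problems if and only if $\sum_tt^{-\rho}\epsilon_t^k=\infty$ for every $k$.**

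## I. Introduction

An agent that has a model of its environment can select actions by one-step lookahead and learn state values by Temporal Difference (TD) Learning. Van Hasselt and Wiering [1] proved that this method converges to the optimal values. Their Theorem 4 assumes a discount factor below one, Robbins–Monro learning rates in each state, and a policy that explores infinitely and is greedy in the limit. It builds on the analysis of SARSA by Singh et al. [2].

Many natural tasks have no discount. In a maze that pays only at its exits, the agent can walk in circles for free. The Bellman equation then has many solutions, and Q-Learning and value iteration can stop at a wrong one.

We extend the theorem of [1] to these tasks while keeping its state-dependent learning rates. Such rates are the main difficulty. Without a contraction, unequal rates can turn zero-mean noise into a permanent upward bias. We determine exactly which summability conditions prevent this. For rates based on visit counts, including sample averages, we also determine exactly how fast exploration may vanish. The convergence results hold for SARSA as well.

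Section II gives the setting and discusses earlier work. Section III proves convergence, with Theorem 3 as the main result. Section IV shows that the conditions are sharp.

## II. Reinforcement Learning

We consider a Markov Decision Process (MDP) with:

- a finite set $S$ of states and an additional terminal state $\partial$;
- a finite set of actions in each state;
- transition probabilities $T(s,a,s')$ and mean rewards $R(s,a)$;
- a discount factor $\gamma\in[0,1]$.

Vectors on $S$ have value $0$ at $\partial$. We write $\|\cdot\|$ for the maximum norm, $e_s$ for a unit vector, and
$$Pv(s,a)=\gamma\sum_{s'\in S}T(s,a,s')v(s').$$

### A. Values and Proper Policies

A stationary, possibly randomized, policy $\pi$ induces a reward vector $R_\pi$ and a matrix $P_\pi$. It is *proper* if $P_\pi^n\to0$, and its value is then $V^\pi=\sum_nP_\pi^nR_\pi$. Let $V^*(s)$ be the supremum of $V^\pi(s)$ over proper policies. We call the MDP *well posed* if a proper policy exists and $V^*$ is finite. This is assumed throughout.

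Every discounted MDP is well posed. For $\gamma=1$, we obtain the class of Guillot and Stauffer [3]: termination is reachable from every state, and no cycle has positive mean reward. If $V^*\ge0$, as in any task with nonnegative rewards, then policies that fail to terminate cannot do better than $V^*$. This follows by iterating $V^*\ge R+PV^*$ (Lemma 1).

### B. Learning the Values

Let $\mathcal F_t$ be the history up to and including the state $s_t$, the learning rate $\alpha_t\in[0,1]$ and the policy $\pi_t$. The agent draws $a_t$ from $\pi_t(s_t,\cdot)$. Given $\mathcal F_t$ and $a_t$, the successor $s'_t$ has law $T(s_t,a_t,\cdot)$, and the reward $r_t$ has mean $R(s_t,a_t)$ and variance bounded by a constant. If $s'_t\ne\partial$, then $s_{t+1}=s'_t$. Otherwise a new episode starts in an arbitrarily chosen state.

The table $V_0$ is arbitrary, and step $t$ changes only one entry:
$$V_{t+1}(s_t)=(1-\alpha_t)V_t(s_t)+\alpha_t\big(r_t+\gamma V_t(s'_t)\big).\tag{1}$$
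We put $\alpha_t(s)=\alpha_t1\{s_t=s\}$.

### C. Selecting Actions

The loss of the policy relative to one-step lookahead is
$$\Gamma_t=\max_a(R+PV_t)(s_t,a)-\sum_a\pi_t(s_t,a)(R+PV_t)(s_t,a).$$
We call the policy *greedy in the limit* if, with probability one,
$$\Gamma_t/(1+\|V_t\|)\to0.\tag{2}$$
This holds whenever the probability of a non-greedy action tends to zero. An example is the $\epsilon_t$-greedy policy with $\epsilon_t\to0$, which acts uniformly at random with probability $\epsilon_t$ and greedily otherwise.

### D. Neutral Cycles and Earlier Results

For a nonnegative function $x$ on state-action pairs, define
$$\operatorname{div}x(s)=\sum_ax(s,a)-\gamma\sum_{s',a'}x(s',a')T(s',a',s).$$
We call $x$ a *circulation* if $\operatorname{div}x=0$. A pair is *neutral* if it lies in the support of a circulation with $\sum xR=0$. Thus neutral pairs are those on which the agent can cycle forever at zero mean reward. Let $I(s,a)$ be their indicator, let $I_t=I(s_t,a_t)$, and let $L$ be the set of states with a neutral action.

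The results of [1], [2] concern $\gamma<1$, where $L$ is empty. For $\gamma=1$, Tsitsiklis [4] and Yu and Bertsekas [5] proved that Q-Learning converges if every improper policy has value $-\infty$ in some state. This also makes $L$ empty.

Q-Learning needs some such restriction. Take one state with two zero-reward actions, *wait* and *quit*. The Q-value of *wait* never decreases, so a positive initial value is never corrected.

Planning with neutral cycles is treated in [3], [6]. Recent learning results for reachability either exclude nonterminal end components [7] or detect and collapse them in an estimated model [8]. General results on stochastic approximation without a contraction use a single sequence of rates [9], [10], or require each component to be updated a positive fraction of the time [11], [12]. The latter requirement can fail when exploration vanishes. We know of no published theorem that allows both neutral cycles and unrelated state-dependent rates.

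## III. Convergence

We first separate the influence of the initial values from that of the noise, and show that the noise dies out. We then bound $V_t$ from above for any policy, and from below for policies that are greedy in the limit.

### A. Memory Values

Let $M_t$ be the linear map that changes only coordinate $s_t$, by
$$(M_tv)(s_t)=(1-\alpha_t)v(s_t)+\alpha_tI_tv(s'_t).$$
Define the *memory values* $\mu_{k,t}=M_{t-1}\cdots M_k\mathbf 1$. They are used only in the analysis. We impose the following conditions, each with probability one.

- **(C1)** For all $s$, $\sum_t\alpha_t(s)=\infty$ and $\sum_t\alpha_t(s)^2<\infty$.
- **(C2)** The rates used at successive visits to any one state of $L$ are nonincreasing. Moreover,
$$\sum_{t:\,s_t\in L}\alpha_t^2\,\ell(1/\alpha_t)<\infty\tag{3}$$
for a fixed nondecreasing $\ell:[1,\infty)\to[1,\infty)$ with
$$\sum_{j\ge0}1/\ell(2^j)<\infty.\tag{4}$$
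- **(C3)** For all $k$ and all $s\in L$, $\mu_{k,t}(s)\to0$ as $t\to\infty$.

For example, $\ell(w)=(1+\log w)^p$ satisfies (4) exactly when $p>1$. Outside $L$, the limit in (C3) already follows from (C1).

Condition (C3) says that old values are forgotten. Suppose (1) is run along one trajectory from two tables that differ by $\mathbf 1$ at time $k$. At time $t$ they differ by at least $\mu_{k,t}$, so both can converge to $V^*$ only if $\mu_{k,t}\to0$. Section III-D gives explicit criteria for (C3).

Our first lemma uses linear programming, as in [3].

*Lemma 1:*

1) $V^*=\max_a(R+PV^*)$, and $V^*=V^{\pi^*}$ for some proper $\pi^*$.
2) If $(s,a)$ is neutral, then $\gamma=1$ and all possible successors lie in $L$.
3) There is a vector $h$ such that, for all small $\theta>0$, the vector $u=V^*+\theta h$ satisfies
$$R(s,a)+Pu(s,a)-u(s)\le-\theta(1-I(s,a))\quad\text{for all }s,a.\tag{5}$$

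*Proof:* Suppose $x\ge0$ and $\operatorname{div}x=\mathbf 1$. Put $d(s)=\sum_ax(s,a)$ and $\pi=x/d$. Then $d=\mathbf 1+dP_\pi$, so $\pi$ is proper and $\sum xR=\sum_sV^\pi(s)$. Conversely, each proper policy gives such an $x$. The problem of maximizing $\sum xR$ over these $x$ is therefore feasible and bounded.

An optimal dual solution $v$ satisfies $v\ge R+Pv$, with equality on the support of an optimal $x$. Hence $v\ge V^\pi$ for all proper $\pi$, with equality for the policy of that $x$. This proves 1).

A circulation satisfies $\sum x(Pv-v)=0$ for every $v$. Taking $v=\mathbf 1$ gives $P\mathbf 1=1$ on its support. Since $\operatorname{div}x=0$, every successor also has an action in the support. This proves 2).

Let $G=V^*-R-PV^*\ge0$. A circulation has $\sum xR=-\sum xG$, so it has zero reward exactly when it is supported on $\{G=0\}$. By Farkas' lemma, the inequalities $Ph-h\le-(1-I)$ on $\{G=0\}$ are solvable unless such a circulation has $\sum x(1-I)>0$. The definition of $I$ excludes this. So (5) holds where $G=0$, and for small $\theta$ it also holds where $G>0$. ■

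We will often use that a martingale converges almost surely on the event that its conditional variances are summable. We combine this with the following standard fact.

*Lemma 2:* Let $x_{t+1}=(1-\lambda_t)x_t+\lambda_tf_t+n_t$, where $\lambda_t\in[0,1]$, $\sum\lambda_t=\infty$ and $\sum n_t$ converges. Then
$$\liminf f_t\le\liminf x_t\le\limsup x_t\le\limsup f_t.$$

*Proof:* The sequence $x_t+\sum_{i\ge t}n_i$ satisfies the same recursion without $n_t$ and with $f_t+o(1)$ in place of $f_t$. It is a weighted average in which the weight of any initial segment vanishes. ■

### B. Controlling the Noise

Let $w_t(s)$ be the reciprocal of the rate used at the last visit to $s$ at or before time $t$, or $1$ if there was no visit. Give each $s\in L$ the *mass*
$$m_t(s)=w_t(s)-1\{s=s_t\}.$$
A neutral step from $s$ to $s'\ne s$ takes one unit of mass from $s'$ and mixes it into $s$. It therefore cannot increase a mass-weighted sum of a convex function of the values. Such sums are a familiar tool for averaging dynamics [13]. Here, however, the masses also grow without bound and at unrelated speeds. We construct a convex function for which this growth has finite total cost.

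We may assume that $\ell$ is continuous and $\ell(m)/m$ is nonincreasing. Indeed, $\tilde\ell(m)=\inf_{v\ge1}\ell(v)\max(1,m/v)$ has these properties, is nondecreasing, and lies between $1$ and $\ell$. It satisfies (4) because $1/\tilde\ell(2^j)\le\sum_{i\le j}2^{i+1-j}/\ell(2^i)$.

Extend $\ell$ by $\ell(m)=m\ell(1)$ for $0<m<1$, and set
$$b(m)=\int_m^\infty\frac{dv}{v\,\ell(v)}.$$
By (4), $b$ is a decreasing bijection of $(0,\infty)$. Define $g$ by $g(b(m))=1/m$ and $g=0$ on $(-\infty,0]$, and let $\varphi(y)=\int_{-\infty}^yg$. Differentiation gives
$$g'(b(m))=\ell(m)/m,\qquad(\log g)'(b(m))=\ell(m).$$
So $g$ and $\varphi$ are nondecreasing and convex, and $g$ is log-concave on $(0,\infty)$.

*Lemma 3:*

1) If $m\le m'$, $y\le b(m)$ and $\kappa=b(m)-b(m')$, then $m'\varphi(y-\kappa)\le m\varphi(y)$.
2) If $0<m\le w$, $y\le b(w/2)$ and $\Delta\in\mathbb R$, then some $\kappa\ge0$ satisfies
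$$\kappa+m\varphi(y+\Delta-\kappa)\le m\varphi(y)+mg(y)\Delta+2\ell(w)\Delta^2.$$

*Proof:* For $\kappa<v\le b(m)$, log-concavity gives
$$g(v-\kappa)/g(v)\le g(b(m'))/g(b(m))=m/m'.$$
For $v\le\kappa$ we have $g(v-\kappa)=0$. Integrating up to $y$ proves 1).

Let $\tau=b(w/4)-b(w/2)\ge1/(2\ell(w))$. If $\Delta\le\tau$, take $\kappa=0$ and use Taylor's formula with $g'\le4\ell(w)/w$ on $(-\infty,b(w/4)]$. If $\Delta>\tau$, take $\kappa=\Delta\le2\ell(w)\Delta^2$. ■

*Theorem 1:* Assume (C1)–(C3). Let $\xi_t$ be $\mathcal F_{t+1}$-measurable, with $E\{\xi_t|\mathcal F_t\}=0$ and $\sup_tE\{\xi_t^2|\mathcal F_t\}<\infty$ almost surely. Then the process
$$Y_{t+1}=M_tY_t+\alpha_t\xi_te_{s_t},\qquad Y_0=0,\tag{6}$$
tends to zero almost surely.

*Proof:* Replace $\xi_t$ by $0$ whenever its conditional variance exceeds an integer $n$. On almost every path this changes nothing once $n$ is large. After rescaling, we may therefore assume $E\{\xi_t^2|\mathcal F_t\}\le1$.

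The coordinates outside $L$ tend to zero by Lemma 2. By Lemma 1, they do not influence those in $L$, so we now restrict all vectors to $L$.

*The potential.* Define
$$\Phi(Y,m)=\min_{c\ge0}\Big\{c+\sum_{s\in L}m(s)\varphi(Y(s)-c)\Big\}.$$
This has the form of an optimized certainty equivalent [14]. At a minimizer $c$ the right derivative is nonnegative. Thus $m(s)g(Y(s)-c)\le1$, that is,
$$Y(s)-c\le b(m(s))\quad\text{for all }s\in L.\tag{7}$$
When $w_t\ge2$ on $L$, put
$$\Psi_t=\Phi(Y_t,m_t)+\sum_{s\in L}b(w_t(s)-1).$$
Then $\Psi_t\ge0$, and $\Psi_t\ge\max_sY_t(s)$ by (7). Let $z_t=1\{s_t\in L\}\alpha_t^2\ell(1/\alpha_t)$. We claim that, for any solution of the recursion in (6),
$$E\{\Psi_{t+1}|\mathcal F_t\}\le\Psi_t+22z_t\quad\text{if }w_t\ge2\text{ and }\|Y_t\|\le1.\tag{8}$$

*Changing the values.* Let $m'(s)=w_t(s)-1\{s=s_{t+1}\}$. If $s_t\notin L$, then $Y_{t+1}=Y_t$ and $m'\le m_t$, so $\Phi(Y_{t+1},m')\le\Phi(Y_t,m_t)$.

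Suppose $s_t\in L$. Let $c$ be the least minimizer for $(Y_t,m_t)$, and write
$$w=1/\alpha_t,\quad y=Y_t(s_t)-c,\quad J=I_tY_t(s'_t),\quad\Delta=\alpha_t(\xi_t+J-Y_t(s_t)).$$
By (7), $y\le b(w/2)$ and so $g(y)\le2\alpha_t$. We show that
$$\Phi(Y_{t+1},m')\le\Phi(Y_t,m_t)+g(y)\xi_t+2\alpha_t^2|\xi_t|+2\ell(w)\Delta^2.\tag{9}$$
To do so we evaluate the left side at $c+\kappa$, with $\kappa$ from part 2) of Lemma 3. This shift does not increase the terms of the other states.

If $I_t=1$ and $s'_t=s_t$, then $m'=m_t$ and $\Delta=\alpha_t\xi_t$. The lemma with $m=w-1$ has linear term $(1-\alpha_t)g(y)\xi_t$, which gives (9).

Otherwise take $m=w$. Convexity gives $g(y)(J-Y_t(s_t))\le\varphi(J-c)-\varphi(y)$, and hence
$$\kappa+w\varphi(y+\Delta-\kappa)\le(w-1)\varphi(y)+\varphi(J-c)+g(y)\xi_t+2\ell(w)\Delta^2.$$
If $I_t=0$, then $\varphi(J-c)=\varphi(-c)=0$ and $m'\le w_t$, so (9) follows. If $I_t=1$, the mass of $s'_t=s_{t+1}$ drops by one. This cancels the term $\varphi(J-c)$, and (9) follows again.

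*Changing the masses.* Passing from $m'$ to $m_{t+1}$ affects only $s=s_{t+1}$, whose mass rises from $w_t(s)-1$ to $w_{t+1}(s)-1$. By (7) and part 1) of Lemma 3, $\Phi$ increases by at most
$$b(w_t(s)-1)-b(w_{t+1}(s)-1).$$
The sum in $\Psi$ decreases by exactly this amount. Finally, $g(y)$ is $\mathcal F_t$-measurable and $\Delta^2\le\alpha_t^2(2\xi_t^2+8)$. Taking expectations in (9) proves (8).

*Convergence.* Fix $\eta\in(0,1)$, and let $Y^k$ solve the recursion from $Y^k_k=0$. Let $\Omega_k\in\mathcal F_k$ be the event that $w_k\ge2$ and $\sum_sb(w_k(s)-1)\le\eta^2$. Let $\sigma$ be the first $t\ge k$ with $\|Y^k_t\|>\eta$ or $\sum_{i=k}^tz_i>\eta^2$.

By (8), the potential of $Y^k$ satisfies $E\{1_{\Omega_k}\Psi_{\sigma\wedge n}\}\le23\eta^2$ for all $n\ge k$. The same holds for $-Y^k$. Markov's inequality gives
$$\Pr\Big\{\sup_t\|Y^k_t\|>\eta\Big\}\le46\eta+\Pr(\Omega_k^c)+\Pr\Big\{\sum_{i\ge k}z_i>\eta^2\Big\}.$$
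The last two terms vanish as $k\to\infty$, by (C1) and (3). Also $\|Y_t-Y^k_t\|\le\|Y_k\|\,\|\mu_{k,t}\|\to0$ by (C3). Hence $\Pr\{\limsup\|Y_t\|>\eta\}\le46\eta$. Letting $\eta\to0$ finishes the proof. ■

### C. Reaching the Optimal Values

*Theorem 2:* Under (C1)–(C3), and for any policy, $\limsup_tV_t(s)\le V^*(s)$ for all $s$, almost surely.

*Proof:* Fix $\theta$ and $u$ as in (5). Put $\tilde r_t=r_t+\gamma u(s'_t)-u(s_t)$ and
$$K_tv=(1-\alpha_t)v(s_t)+\alpha_t(\tilde r_t+\gamma v(s'_t)).$$
Update (1) says that $(V_{t+1}-u)(s_t)=K_t(V_t-u)$.

Consider any adapted, almost surely bounded process $X_t\ge0$ that changes only at $s_t$ and satisfies
$$X_{t+1}(s_t)\le\max(0,K_tX_t).\tag{10}$$
We first show that $X_t\to0$. Write $\tilde r_t+\gamma X_t(s'_t)=I_tX_t(s'_t)+\zeta_t$. By Lemma 1,
$$E\{\zeta_t|\mathcal F_t,a_t\}\le(1-I_t)(\|X_t\|-\theta).$$
Let $Y$ solve (6) with $\xi_t=\zeta_t-E\{\zeta_t|\mathcal F_t,a_t\}$. Then $Y_t\to0$ by Theorem 1.

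Suppose $\bar x=\limsup\|X_t\|>0$ on such a path. Choose $c$ with $\max(0,\bar x-\theta)<c<\bar x$. Choose $k$ such that $\|X_t\|-\theta\le c$ and $\|Y_t\|\le c$ for $t\ge k$. Induction on $t\ge k$ gives
$$X_t\le c\mathbf 1+Y_t+\|X_k-Y_k\|\,\mu_{k,t}.$$
The maximum with zero in (10) preserves this bound because the right side is nonnegative. It follows that $\bar x\le c$, a contradiction.

To obtain boundedness we compare with a stabilized copy of the iteration, an idea used in [5], [11]. Let $Z_0=0$, and obtain $Z_{t+1}$ by replacing $Z_t(s_t)$ with the projection of $K_tZ_t$ onto $[0,1]$. This process satisfies (10), so $Z_t\to0$. Also $\alpha_t\tilde r_t\to0$, since $\sum\alpha_t^2E\{\tilde r_t^2|\mathcal F_t\}<\infty$. So eventually $K_tZ_t<1$, and therefore $Z_{t+1}(s_t)\ge K_tZ_t$. From then on $\|(V_t-u-Z_t)^+\|$ cannot increase.

Thus $X_t=(V_t-u)^+$ is bounded. It satisfies (10), so $\limsup V_t\le V^*+\theta h$. Let $\theta\to0$ along a sequence. ■

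We can now prove the main theorem.

*Theorem 3:* In a well-posed MDP with $\gamma\in[0,1]$, update (1) gives $V_t\to V^*$ almost surely, provided that:

1) Each state has its own table entry.
2) The learning rates satisfy (C1).
3) The rewards have bounded variance.
4) The policy is greedy in the limit.
5) On the states with a neutral action, (C2) and (C3) hold.

Moreover, the probability that $\pi_t(s_t,\cdot)$ gives to actions that do not maximize $R+PV^*$ tends to zero.

*Proof:* Let $H=\sum_nP_{\pi^*}^n\mathbf 1\ge\mathbf 1$. Then $P_{\pi^*}H\le\beta H$ with $\beta=1-1/\|H\|<1$. The vector $U_t=(V^*-V_t)/H$, taken componentwise, satisfies
$$U_{t+1}(s)=(1-\alpha_t(s))U_t(s)+\alpha_t(s)(f_t+\xi_t).$$
Here $f_t$ is $\mathcal F_t$-measurable, and $\xi_t$ is a martingale difference with conditional variance $O(1+\|U_t\|^2)$. Since $\max_a(R+PV_t)\ge V^*-P_{\pi^*}(V^*-V_t)$, we have
$$f_t\le\beta\|U_t^+\|+\Gamma_t.\tag{11}$$

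By Theorem 2, $U_t$ is bounded below. We bound it above by a rescaling argument in the style of [4]. Let $B_t=1+\max_{i\le t}\|U_i\|$ and $\eta=(1-\beta)/3$. Each series $\sum_t\alpha_t(s)\xi_t/B_t$ converges. Fix a path and choose $k$ so that:

- the sums of these series over all intervals beyond $k$ are at most $\eta$ in absolute value;
- $f_t\le(\beta+\eta)B_t$ for $t\ge k$, which is possible by (2) and (11).

Unroll the recursion from $k$ to $t$. The term $\alpha_i(s)\xi_i/B_i$ receives the coefficient $B_i\prod_{i<j<t}(1-\alpha_j(s))$. These coefficients are nonnegative, nondecreasing in $i$, and at most $B_t$. By summation by parts, the noise contributes at most $\eta B_t$. Therefore
$$U_t(s)\le\|U_k\|+(1-\eta)B_t\qquad(t\ge k).$$
Together with the lower bound on $U_t$, this shows that $B_t$ is bounded.

Now $\Gamma_t\to0$ and $\sum_t\alpha_t(s)\xi_t$ converges. Lemma 2 and (11) give $\limsup\|U_t^+\|\le\beta\limsup\|U_t^+\|$. So $\liminf V_t\ge V^*$, and Theorem 2 gives convergence. The last assertion follows from
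$$\sum_a\pi_t(s_t,a)G(s_t,a)\le\Gamma_t+2\|V_t-V^*\|,$$
where $G=V^*-R-PV^*$. ■

For $\gamma<1$, assumption 5) is empty, so Theorem 3 contains Theorem 4 of [1].

The theorem also covers SARSA, which needs no model. Regard each pair $(s,a)$ as a state. Let its actions be the decision rules $d$, where $d$ leads to $(s',d(s'))$ with probability $T(s,a,s')$. The vector $Q^*=R+PV^*$ solves the Bellman equation of this MDP and is the value of a proper policy, so it is the optimal value. Drawing each $d(s')$ from the current policy turns (1) into SARSA, and greedy lookahead amounts to maximizing $Q_t(s',\cdot)$.

### D. Learning Rates from Visit Counts

We now let $\gamma=1$ and verify (C3) for concrete schedules. Fix an integer $D$. A *tour* is a run of at most $D$ consecutive steps that visits every state and whose last step ends an episode. It may contain several episodes.

*Lemma 4:* Let the rates in each state of $L$ be nonincreasing. Suppose that $[k,k')$ contains at least $n\ge1$ disjoint tours, and that the rates used in $L$ during this interval lie in $[1/W,1/\Lambda]$, where
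$$\Lambda=400+(2D|S|W/n)^2.$$
Then $\mu_{k,k'}\le1-\Lambda^{-D}/2$ on $L$.

*Proof:* Put $\eta=\Lambda^{-D}/2$ and suppose the conclusion fails. The maximum of $\mu_{k,t}$ over $L$ is nonincreasing in $t$, so it exceeds $1-\eta$ throughout the interval. Consider the convex function
$$f(y)=\log\frac{1+\eta}{1+\eta-y},\qquad f(0)=0,\quad f(1)\le2D\log\Lambda.$$
For $s_t\in L$, put $y_t=\mu_{k,t}(s_t)$, $J_t=I_t\mu_{k,t}(s'_t)$ and $q_t=(1+\eta-J_t)/(1+\eta-y_t)$. With $w=1/\alpha_t$, define
$$\begin{aligned}d_t&=(w-1)f(y_t)+f(J_t)-wf\big((1-\alpha_t)y_t+\alpha_tJ_t\big)\\&=w\log(1+\alpha_t(q_t-1))-\log q_t\ \ge0.\end{aligned}$$

Follow the sum $\sum_{s\in L}m_t(s)f(\mu_{k,t}(s))$ through the cases in the proof of Theorem 1. Before the masses grow, a step from $L$ lowers it by at least $d_t$, and any other step does not raise it. The initial masses and all their growth contribute at most $|S|Wf(1)$. Hence
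$$\sum_td_t\le2D|S|W\log\Lambda.\tag{12}$$

At the start of a tour, some state of $L$ has memory value above $1-\eta$. It keeps this value until it is visited. Follow the tour from that visit through the first non-neutral step. On neutral steps $J_t=y_{t+1}$, and on the last step $J_t=0$. So the product of these at most $D$ ratios $q_t$ exceeds $1/(2\eta)=\Lambda^D$, and one of them is at least $\Lambda$.

The expression for $d_t$ increases with $q_t\ge1$, and $\alpha_t\le1/\Lambda$. That step therefore has
$$d_t\ge(\Lambda-1)/2-\log\Lambda\ge\sqrt\Lambda\log\Lambda.$$
Now (12) gives $n\sqrt\Lambda\le2D|S|W$, contrary to the definition of $\Lambda$. ■

*Theorem 4:* In a well-posed MDP with $\gamma=1$, we have $V_t\to V^*$ almost surely, provided that:

1) Episodes start from a fixed distribution $\nu$, from which every state can be reached.
2) The rate at the $n$-th visit to a state is $n^{-\rho}$, with $1/2<\rho\le1$.
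3) The policy is $\epsilon_t$-greedy, for a deterministic nonincreasing sequence $\epsilon_t\to0$.
4) $\sum_{t\ge1}t^{-\rho}\epsilon_t^k=\infty$ for every positive integer $k$.

If moreover $\rho<1$ and $\epsilon_t=t^{-o(1)}$, then the average return per episode converges almost surely to $\sum_s\nu(s)V^*(s)$.

*Proof:* There are $D$ and $p>0$, depending only on the MDP, such that the following holds after any history: if the exploration rate is at least $\epsilon$ for the next $D$ steps, they contain a tour with probability at least $(p\epsilon)^D$.

Let window $j$ be $[2^j,2^{j+1})$, and put $\bar\epsilon_j=\epsilon_{2^{j+1}}$. Call $j$ *good* if $\bar\epsilon_j^{\,6D}\ge2^{-j}$. For good $j$,
$$n_j:=(p\bar\epsilon_j)^D2^j/(8D)\ge c\,2^{5j/6},$$
where $c$ denotes positive constants. Split the windows into blocks of length $D$. By Chernoff's bound and the Borel–Cantelli lemma, windows $j-1$ and $j$ each contain at least $n_j$ disjoint tours, for all large good $j$.

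The rates in window $j$ are then at least $1/W_j$, where $W_j=2^{(j+1)\rho}$, and at most $n_j^{-1/2}=O(2^{-5j/12})$. The corresponding $\Lambda_j$ is $O(2^{j/3})$, so Lemma 4 applies for large good $j$. With $k=6D^2$,
$$\Lambda_j^{-D}\ge c\min\big(1,2^{j(1-\rho)}\bar\epsilon_j^{\,D}\big)^{2D}\ge c\min\big(1,2^{j(1-\rho)}\bar\epsilon_j^{\,k}\big).$$
By assumption 4) and Cauchy condensation, $\sum_j2^{j(1-\rho)}\bar\epsilon_j^{\,k}=\infty$. The indices that are not good contribute at most $\sum_j2^{-j\rho}<\infty$. Hence $\sum_{j\text{ good}}\Lambda_j^{-D}=\infty$.

Multiplying the bounds of Lemma 4 proves (C3). There are infinitely many tours, so (C1) holds. Condition (C2) holds with $\ell(w)=(1+\log w)^2$. Theorem 3 now gives convergence.

For the last statement, the tour count shows that $t^{1-o(1)}$ episodes end by time $t$. Let $\delta_i=r_i+V_i(s'_i)-V_i(s_i)$. At the $n$-th visit to a state, $\delta_i$ is $n^\rho$ times the change in its value. Since $V$ is bounded, summation by parts gives $\sum_{i<t}\delta_i=O(t^\rho)$.

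Over an episode, the $\delta_i$ telescope to its return minus the value that its start state had when it began, up to an error $\alpha_i|\delta_i|$ for each self-transition. These errors total at most $t^\rho\sum_i\alpha_i^2|\delta_i|=O(t^\rho)$. Divide by the number of episodes and apply the law of large numbers to the start states. ■

For large $t$ one may thus take $\epsilon_t=1/\log t$ when $\rho<1$, and $\epsilon_t=1/\log\log t$ for sample averages. Neither choice requires knowledge of $L$. The proof of convergence applies to SARSA too, since it uses the policy only through (2) and the probability of a tour.

## IV. Failures of Convergence under Weaker Conditions

### A. Learning Rates

The next theorem shows that (4) is necessary as well as sufficient. In particular, neither $\sum\alpha_t^2<\infty$ nor $\sum\alpha_t^2(1+\log(1/\alpha_t))<\infty$ can replace (3)–(4).

*Theorem 5:* There is a two-state MDP with $V^*=0$ for which the following holds. Let $\ell\ge1$ be any nondecreasing function that violates (4). Then there are rates and a policy that satisfy (3) and all other assumptions of Theorem 3, and try every action infinitely often, while almost surely $\liminf V_t>1/6$ in both states. The same failure can occur with $\ell(w)=w^{1/3}$, which satisfies (4), if the rates need not be monotone.

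*Proof:* Let $\gamma=1$ and $V_0=0$, and start all episodes in state 1. This state has four actions:

- *wait* stays and pays $0$;
- *toss* stays and pays $\pm1$ with equal probability;
- *move* goes to state 2 and pays $0$;
- *quit* terminates and pays $0$.

State 2 has one action, which returns to state 1 and pays $0$. So $V^*=0$, and all actions except *quit* are neutral.

Take numbers $a_j\in(0,1/2]$ and $d_j\in(0,1]$ with
$$\sum\sqrt j\,a_j<\infty,\quad a_j/d_j\to0,\quad\sum d_j=\infty,\quad\sum d_j^2<\infty.\tag{13}$$
Stage $j$ has three phases.

*a) Forgetting:* At rate $a_j$, quit with probability $d_j$ and otherwise wait, until $\lceil d_j/a_j\rceil$ quits have occurred. This multiplies $V(1)$ by a deterministic factor $1-q_j$, where $q_j\sim d_j$.

*b) Noise:* At rate $a_j$, toss $\lceil(d_j/a_j)^2\rceil$ times. This adds to $V(1)$ a centered variable $\Xi_j$, independent of the past. We have $E\Xi_j^2\sim d_j^2$ and $E|\Xi_j|\sim\sqrt{2/\pi}\,d_j$.

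*c) Mixing:* Make $\lceil a_j^{-1}\log(1/a_j)\rceil$ round trips to state 2. If $\Xi_j>0$, use rate $a_j/2$ in state 1 and $a_j$ in state 2. Otherwise exchange these rates.

A round trip multiplies $V(2)-V(1)$ by $(1-a_j)(1-a_j/2)$, so phase c) multiplies it by at most $a_j$. Summing the geometric series shows that this phase replaces $V(1)$ by $\omega_jV(1)+(1-\omega_j)V(2)$. Here $\omega_j=2/3+O(a_j)$ if $\Xi_j>0$, and $\omega_j=1/3+O(a_j)$ otherwise. Thus
$$\omega_j\Xi_j=\Xi_j/2+|\Xi_j|/6+O(a_j|\Xi_j|).$$

Almost surely $\sum\Xi_j^2<\infty$, so $\|V\|\le\sum_{i\le j}|\Xi_i|=O(\sqrt j)$ at the start of phase c). By (13), the differences $|V(2)-V(1)|$ at the ends of stages are summable. The value $x_j$ of state 1 at the start of stage $j$ therefore satisfies
$$x_{j+1}=(1-\omega_jq_j)x_j+E|\Xi_j|/6+n_j,$$
where $\sum n_j$ converges. By Lemma 2, $x_j$ is bounded and
$$\liminf x_j\ge\tfrac14\sqrt{2/\pi}>1/6.$$
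The martingale formed by all toss increments converges, so both values stay within $o(1)$ of $x_j$ during stage $j$.

We check the assumptions. Eventually $\Gamma_t\le|V_t(1)-V_t(2)|+d_j\|V_t\|$, which tends to zero. Phase c) gives $\sum_t\alpha_t(s)=\infty$ in both states. For large $j$, the maps $M_t$ of stage $j$ send $\mathbf 1$ to a vector at most $(1-q_j/4)\mathbf 1$, which proves (C3). The expected contribution of stage $j$ to (3) is
$$O\big((d_j^2+a_j\log(1/a_j))\,\ell(2/a_j)\big).\tag{14}$$
It remains to make (14) summable. As $\ell\ge1$, this also gives $\sum\alpha_t^2<\infty$.

Suppose $\ell$ violates (4). Put $\ell_j=\ell(2^{j+1})$, and run only the stages in $\mathcal J=\{j\ge1:\ell_j\le j^2\}$. We still have $\sum_{\mathcal J}1/\ell_j=\infty$. Choose
$$a_j=2^{-j},\qquad d_j=\frac1{\ell_j\big(1+\sum_{i\in\mathcal J,\,i\le j}1/\ell_i\big)}.$$
The Abel–Dini theorem gives $\sum_{\mathcal J}d_j=\infty$ and $\sum_{\mathcal J}\ell_jd_j^2<\infty$. Also $d_j\ge1/(j^2(j+1))$. So (13) holds, (14) is summable, and the rates in each state are nonincreasing.

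For the final assertion, take $a_j=(j+1)^{-2}$ and $d_j=1/(j+1)$. ■

### B. Exploration

*Theorem 6:* Fix $\rho$ and $\epsilon_t$ as in assumptions 2) and 3) of Theorem 4, and suppose that $\sum t^{-\rho}\epsilon_t^k<\infty$ for some $k$. Then, for some well-posed MDP satisfying assumption 1) and some initial table, $V_t$ fails to converge to $V^*$ with positive probability.

*Proof:* *a) The case $\rho<1$:* By monotonicity, $t^{1-\rho}\epsilon_t^k$ is bounded. Hence $\sum\epsilon_t^n<\infty$ for some $n$. We use the familiar combination lock with states $1,\dots,n+1$, start state 1 and $V_0=0$. In the first $n$ states the agent may quit for reward $0$ or advance for reward $-1$. The last state terminates with reward $n+1$, so $V^*(1)=1$.

Until the last state is visited, $V_t\le0$ and advancing is not greedy. Reaching that state thus takes $n$ consecutive exploratory advances. The probability that such a run starts after time $t_0$ is below one for large $t_0$. Independently, there is positive probability of no exploratory advance up to $t_0$. So with positive probability $V_t(1)\le0$ forever.

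*b) The case $\rho=1$:* Now $\epsilon_t=O(\psi(t))$, where $\psi(t)=(\log(t+2))^{-1/k}$. Take states $0,\dots,n$ with $n=2k$, let $n+1$ be terminal, and start episodes in $0$. In every state the agent may return to $0$ or advance. All rewards are zero, so $V^*=0$. Let $V_0=\mathbf 1$.

Let $\chi_t$ indicate an exploratory advance, and put $v_t=\min_{\tau\le t}V_\tau(0)$. Set $F_t(n+1)=1$. For $1\le i\le n$, let $F_t(i)$ be the average of $\chi_\tau F_\tau(i+1)$ over the visits $\tau<t$ to $i$, or $0$ if there are none. When $\chi_t=0$, the target of the update is at least $V_t(0)$. Since values are averages of targets, induction on $t$ gives
$$V_t(i)\ge v_t(1-F_t(i))\quad(i\ge1),\qquad v_{t+1}\ge v_t\big(1-\alpha_t(0)\chi_tF_t(1)\big).\tag{15}$$

The $N$-th visit to a state occurs no earlier than time $N-1$. By the conditional Borel–Cantelli lemma, the first $N$ visits almost surely contain $O(N\psi(N))$ exploratory advances. At the $j$-th such advance from $i<n$, state $i+1$ has had at least $j-1$ visits. Downward induction on $i$ shows that, after $N$ visits to $i$,
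$$F_t(i)\le\frac CN\sum_{j\le CN\psi(N)}\psi(j-1)^{n-i}=O\big(\psi(N)^{n+1-i}\big),$$
with constants that depend on the path.

At the $j$-th exploratory advance from $0$, we therefore have $\alpha_tF_t(1)=O(1/(j\log^2(j+1)))$. This is summable. All factors in (15) are positive, because $F_0(1)=0$ and $\alpha_t(0)\le1/2$ for $t\ge1$. Hence $\inf_tV_t(0)>0$ almost surely. ■

In particular, sample averages with $\epsilon_t=1/\log t$ can fail, although every action is then tried infinitely often and (C1) holds.

## V. Conclusion

Model-Based TD-Learning and SARSA reach the optimal values without discounting, on every finite MDP whose optimum over proper policies is finite. Each state may follow its own schedule of learning rates. On neutral cycles, the rates should decrease, forget old values, and satisfy a summability condition slightly stronger than that of Robbins and Monro. None of these three requirements can be dropped. Theorems 3 and 5 identify the admissible summability conditions of the form (3), and Theorems 4 and 6 identify the admissible exploration schedules for polynomial visit-count rates.

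Our results are asymptotic and concern a single agent with tabular values. Finite-time bounds, self-play in games with cycles, and function approximation are not addressed here.
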